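\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\mathrm{tr}}

\title{Mixed membership distribution-free estimation\\ on an arbitrary graph of observed edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

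\begin{abstract}
We study overlapping community detection in a weighted network whose weights are observed only on the edges of a given graph. The graph is arbitrary: it may be disconnected, spatial, tree-like or of bounded degree. The weights follow the mixed membership distribution-free model, with a fixed number of communities, a well-conditioned connectivity matrix, and variances at most a known $\sigma^2\ge1$. Memberships are i.i.d.\ and independent of the graph. Suppose that every community has a positive fraction of pure nodes and that the connectivity matrix is separated from its row and column permutations. We prove that on every graph the minimax Hamming error has order $n^{-1}\sum_i\min(1,\sigma/\sqrt{d_i})$, where $d_i$ is the degree of node $i$, and we attain it in polynomial time. There is no logarithmic factor, and the graph enters only through its degrees. For a larger class of membership laws, which includes Dirichlet laws, uniform consistency is possible exactly when this quantity tends to zero. The separation condition cannot be dropped. Without it, we obtain the optimal rate for recovering the memberships in each neighborhood up to a relabeling of that neighborhood.
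\end{abstract}

\section{Introduction}
Nodes of a network often take part in several communities at once. The mixed membership stochastic blockmodel \cite{MMSB} describes this by giving each node a probability vector over $K$ communities. Spectral estimators of these vectors are well understood \cite{JKL,Mao}. When edges appear independently, the minimax rate is known even under severe degree heterogeneity \cite{JK,KW}. Qing and Wang \cite{QW} introduced the mixed membership distribution-free (MMDF) model for weighted and signed networks. It prescribes the mean of each weight and leaves the rest of its law free.

In a real weighted network, most pairs of nodes carry no weight. Qing and Wang therefore propose to multiply the weight matrix entrywise by the adjacency matrix $\cA$ of a connected graph, which may come from any model \cite[Section 4.2]{QW}. We call $\cA$ the \emph{mask}. They give no guarantee for a general mask. The usual spectral argument does not supply one, because the masked mean matrix need not be close to any matrix of rank $K$. This paper asks on which masks memberships can be estimated, how accurately, and whether this can be done efficiently.

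The closest earlier work concerns matrix completion with a deterministic pattern. Efficient guarantees for general rank typically require a pattern that is spectrally close to a uniform or rank-one pattern \cite{BJ,Foucart,Lee}. Chatterjee \cite{Chatterjee} characterizes the dense patterns that allow stable recovery and leaves sparse patterns open. Chen, Xi and Yu \cite{CXY} treat arbitrary patterns for additive and rank-one matrices, where the error is controlled by effective resistances and disjoint paths. Garamv\"olgyi, Jackson, Jord\'an and Vill\'anyi \cite{GJJV} prove that highly connected patterns determine generic noiseless matrices uniquely. Recovery of discrete labels on a given graph has been studied under conditions on its cuts, spectrum or geometry \cite{ABBS,CSG,CKST}. In all of these results the global shape of the graph matters. We show that it ceases to matter when memberships are random and the communities can be told apart by their connectivity.

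Our contributions are as follows. Throughout, $K$ is fixed, the connectivity matrix $P$ is well conditioned, variances are at most $\sigma^2$ with $\sigma\ge1$, and memberships are i.i.d.\ and independent of the mask.

(1) Suppose that $P$ is separated from its row and column permutations and that each community has a positive fraction of pure nodes. We determine the minimax Hamming error on every mask up to a constant factor. A polynomial-time estimator attains it.

(2) Under the same condition on $P$, we allow membership laws that only put polynomial mass near the vertices of the simplex. Uniform consistency is then possible if and only if $d_i/\sigma^2$ diverges for all but $o(n)$ nodes. The divergence may be arbitrarily slow.

(3) If $P$ has a permutation symmetry, consistency fails on a connected mask of minimum degree $n/4$. Without any separation condition, we still recover neighborhoods up to local relabeling, optimally when pure nodes have positive mass. We also recover global labels when the spectral gap of the mask is large compared with $\sigma/\sqrt{\text{average degree}}$.

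We borrow several tools. Trace-norm and max-norm relaxations come from \cite{SS,CR}. The use of Grothendieck's inequality to reach bounded degrees is due to Gu\'edon and Vershynin \cite{GV}. Higher moments were used to identify mixed memberships in \cite{AGHK}, and our correction step follows the classical idea of one-step estimation. Two ingredients are new. First, on any graph a semidefinite program produces an embedding that is locally a linear image of the memberships (Lemma \ref{lem:sdp}). Second, comparing the moments of nearby neighborhoods squares the error of this embedding (Lemma \ref{lem:correct}).

\textbf{\textit{Notations.}} We write $M'$ for the transpose, $\circ$ for the entrywise product, and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The smallest singular value is $\sigma_{\min}(M)$, and $\conv(M)$ is the convex hull of the columns. The letters $\cP,\cQ$ denote $K\times K$ permutation matrices, and $\mathcal S$ is the probability simplex with vertices $e_1,\ldots,e_K$. Adjacency in the mask is written $i\sim j$, and $\vol(S)=\sum_{i\in S}d_i$. Constants $c,C$, and those implied by $O(\cdot)$ or the word ``bounded'', depend only on $K$ and the numbers $a,c_0$ introduced below.

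\section{The MMDF Model with Missing Edges}
Fix $K\ge2$, $a\ge0$ and $0<c_0\le 1/(2K)$. The mask $\cA$ is a known simple graph on $[n]$ with degrees $d_1,\ldots,d_n$. A random mask that is independent of the memberships and weights is handled by conditioning. Let $\Pi$ have rows $\pi_1',\ldots,\pi_n'$, and let $\Omega=\Pi P\Pi'$. We observe symmetric weights $A_{ij}$ for $i\sim j$ only.

\begin{assum}\label{a:nu}
The vectors $\pi_i$ are i.i.d.\ from a law $\nu$ on $\mathcal S$ with $\nu\{\pi(k)\ge1-t\}\ge c_0t^a$ for all $k\in[K]$ and $t\in(0,1]$.
\end{assum}
\begin{assum}\label{a:w}
$P$ is symmetric, $\max_{k,l}|P_{kl}|\le1$ and $\sigma_{\min}(P)\ge c_0$. Given $\Pi$, the weights on distinct edges are independent, with means $\Omega_{ij}$ and variances at most $\sigma^2$, where $\sigma\ge1$.
\end{assum}

The case $a=0$ says that each community has pure nodes of mass at least $c_0$. Every Dirichlet law satisfies Assumption \ref{a:nu} for suitable $a$ and $c_0$. The assumption implies
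\[
\Sigma:=\E\pi\pi'\succeq cI .
\]
Indeed, a unit vector $v$ has a coordinate with $|v_k|\ge K^{-1/2}$, and then $|v'\pi|\ge K^{-1/2}/2$ whenever $\pi(k)\ge1-K^{-1/2}/4$.

The laws of the weights are otherwise unrestricted, and $\sigma$ may grow with $n$. In the notation of \cite{QW}, we have divided the weights by $\rho$, and one may take $\sigma^2=\max(1,\gamma/\rho)$. Our estimators use $K,a,c_0$ and $\sigma$. They do not know $P$, $\nu$ or the weight laws. The loss is the Hamming error
\[
\Ham(\hat\Pi,\Pi)=\min_{\cP}\frac1n\sum_{i=1}^n\|\hat\pi_i-\cP\pi_i\|_1 .
\]
Symmetries of $P$ are an obstacle to any guarantee that holds on all masks.

\begin{prop}\label{prop:sym}
(Symmetry). Suppose that $P$ satisfies Assumption \ref{a:w} and that $\cQ'P\cP=P$ for some $(\cQ,\cP)\ne(I,I)$. Let $\nu$ be uniform on the vertices and let the weights be normal with variance $\sigma^2$. For all large $n$ divisible by $4$, there is a connected mask of minimum degree $n/4$ on which every estimator has $\E\,\Ham\ge c$.
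\end{prop}

All proofs are in the Appendix. The next condition excludes this obstacle.

\begin{assum}\label{a:sep}
$|\cQ'P\cP-P|\ge c_0$ for every $(\cQ,\cP)\ne(I,I)$.
\end{assum}

It holds for some $c_0>0$ whenever $P$ is invertible and no row of $P$ is a rearrangement of another. This covers almost every symmetric matrix, and all three connectivity matrices used in the simulations of \cite{QW}.

\begin{rem}
Some condition relating $\Pi$ to the mask is needed. If all neighbors of node $i$ are pure nodes of one community, then the means of its weights reveal only one linear function of $\pi_i$, however large $d_i$ is.
\end{rem}

\section{Algorithm}
We begin with the ideal case. If $\Omega$ is fully known, its leading eigenvectors give an embedding $B\pi_i$ of the nodes, with one matrix $B$ for the whole network. The columns of $B$ are then the corners of a simplex and can be read off \cite{Mao,QW}. On a general mask we aim for an embedding $F_j\pi_j$ in which $F_j$ varies little within a typical neighborhood. Over long distances it may vary freely.

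Let $w$ be a symmetric nonnegative matrix supported on the mask, with $\sum_{i,j}w_{ij}=1$. Put $\mu_i=\sum_jw_{ij}$, ignore nodes with $\mu_i=0$, and let $W_{ij}=w_{ij}/\mu_i$. For any vector-valued or matrix-valued function $f$ of the nodes, write $(Wf)_i=\sum_jW_{ij}f_j$. Set
\begin{equation}\label{eq:eps}
\varepsilon=\sum_i\Big(\sum_jw_{ij}^2\Big)^{1/2},\qquad \theta=\min(1,\sigma\varepsilon)^{1/(1+a)} .
\end{equation}
We always have $\varepsilon\ge n^{-1/2}$. For uniform $w$ on a $d$-regular mask, $\varepsilon=d^{-1/2}$.

Define $\|M\|_G=\sup\sum_{i,j}M_{ij}f_i'h_j$, where the supremum runs over vectors of norm at most one in any dimension. Fix a constant $b\ge\sqrt K\sup_{\pi\in\mathcal S}|\Sigma^{-1/2}\pi|$ that is valid for all $\nu$ in Assumption \ref{a:nu}. Let $\clip$ be the projection onto the centered ball of radius $b$. The first step solves
\begin{equation}\label{eq:sdp}
\min_{\substack{u_i,v_i\in\R^{2n}\\ |u_i|,|v_i|\le b}}\ \sum_i\mu_i\big(|u_i|^2+|v_i|^2\big)+3b^2\big\|\big(w_{ij}(A_{ij}-u_i'v_j)\big)_{ij}\big\|_G .
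\end{equation}
This is a semidefinite program in the Gram matrix of the vectors, since $\|\cdot\|_G$ has a semidefinite representation. A feasible point within $1/n$ of the optimum is enough.

Program \eqref{eq:sdp} is locally accurate to order $\sqrt{\sigma\varepsilon}$, the square root of the rate we want. To improve it, we use that all neighborhoods are samples from the same law $\nu$. A difference between their moments therefore reveals a difference between their embeddings.

A \emph{moment vector} is a list $m=(m^{(1)},\ldots,m^{(q)})$ of tensors of orders $1,\ldots,q$. A matrix $Y$ acts on it by $Y\cdot m=(Y^{\otimes p}m^{(p)})_{p\le q}$. Define
\[
\Phi(B)=\big(\E(B\pi)^{\otimes p}\big)_{p\le q},\qquad D_m(\Theta)=\frac{d}{dt}\Big|_{t=0}(I+t\Theta)\cdot m .
\]
The map $D_m(\Theta)$ is linear in each of $m$ and $\Theta$.

\begin{lem}\label{lem:moment}
(Moments determine small deformations). There are $q\ge2$ and $c>0$, depending only on $K,a,c_0$, such that $|D_{\Phi(I)}(\Theta)|\ge c|\Theta|$ for every $K\times K$ matrix $\Theta$ and every $\nu$ satisfying Assumption \ref{a:nu}.
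\end{lem}

We fix this $q$. Algorithm \ref{alg:local} estimates the memberships in each neighborhood. It uses the vertex hunting routine VH of Appendix \ref{app:vh}. Algorithm \ref{alg:label} estimates $P$ separately around each node, and uses these estimates to give the communities the same names everywhere. It involves a small constant $\theta_0$. In all algorithms, an inverse that does not exist is replaced by zero.

\begin{algorithm}[ht]
\caption{Local memberships}\label{alg:local}
\begin{algorithmic}[1]
\Require The observed weights $A$ and the matrix $w$.
\Ensure An estimate $\hat\pi_{l|o}$ for every pair with $w_{ol}>0$.
\State Solve \eqref{eq:sdp}. Set $z_j=\clip(\sum_iW_{ji}A_{ji}u_i)$ and $s_l=\sum_jW_{lj}A_{lj}z_j$.
\State Set $m_l=(\sum_jW_{lj}z_j^{\otimes p})_{p\le q}$ and $\bar m=Wm$. Let $Q_o$ contain $K$ leading orthonormal eigenvectors of $\bar m_o^{(2)}$.
\State Let $\hat\Theta_{ol}$ minimize $|Q_o'\cdot\bar m_o-Q_o'\cdot m_l-D_{Q_o'\cdot m_l}(\Theta)|$. Set $t_{l|o}=\clip((I+\hat\Theta_{ol})Q_o's_l)$.
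\State Let $V_o$ be the output of $\mathrm{VH}(\theta)$ on the points $t_{l|o}$ with weights $W_{ol}$.
\State Set $\hat\pi_{l|o}=\arg\min_{\pi\in\mathcal S}|V_o\pi-t_{l|o}|$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Common labels}\label{alg:label}
\begin{algorithmic}[1]
\Require The quantities computed by Algorithm \ref{alg:local}.
\Ensure An estimate $\tilde\pi_l$ for every node with $\mu_l>0$.
\State Let $\tilde V_o$ be the output of $\mathrm{VH}(\theta_0)$ on the points $Q_o'z_j$ with weights $(W^2)_{oj}$.
\State Set $\hat P_o=\tilde V_o'(Q_o'\bar m_o^{(2)}Q_o)^{-1}V_o$.
\State Choose $o_*$ to maximize $\mu\{o:\min_{\cQ,\cP}|\cQ'\hat P_o\cP-\hat P_{o_*}|\le c_0/5\}$.
\State For each $o$, take a pair $(\cQ,\cP)$ attaining this minimum and replace every $\hat\pi_{l|o}$ by $\cP'\hat\pi_{l|o}$.
\State Set $\tilde\pi_l=\sum_oW_{lo}\hat\pi_{l|o}$.
\end{algorithmic}
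\end{algorithm}

It remains to choose $w$. When the degrees are uneven, a few heavy entries in a row of $w$ can make $\varepsilon$ too large. Algorithm \ref{alg:main} sets such entries aside and uses them in a final regression. It involves a small constant $\eta\le1/4$.

\begin{algorithm}[ht]
\caption{Membership estimation on an arbitrary mask}\label{alg:main}
\begin{algorithmic}[1]
\Require The mask $\cA$ and the observed weights $A$.
\Ensure $\hat\Pi$ and $\hat P$.
\State Remove the nodes with $d_i\le\sigma^2$. Then repeatedly remove any node that has lost more than three quarters of its neighbors. Give removed nodes the estimate $e_1$. If no node remains, return $\hat P=0$. Otherwise let $\tilde d_j$ be the remaining degrees.
\State View each remaining edge as two arcs, and give the arc $j\to i$ the \emph{load} $1/\tilde d_j$. At each node, sort the incoming arcs by decreasing load and \emph{reserve} the longest initial segment of total load at most $\eta$.
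\State Let $w_{ij}$ be proportional to the total load of the unreserved arcs between $i$ and $j$. Call a node \emph{basic} if at least half of its outgoing arcs are unreserved.
\State Draw independent fair bits $\xi_{ij}=\xi_{ji}$. Run Algorithms \ref{alg:local} and \ref{alg:label} on the weights $2\xi_{ij}A_{ij}$. Set $\hat\pi_j=\tilde\pi_j$ for basic $j$.
\State Set $\hat\Sigma=\sum_i\mu_i\tilde\pi_i\tilde\pi_i'$ and $\hat P=\hat\Sigma^{-1}(\sum_{i,j}2w_{ij}\xi_{ij}A_{ij}\tilde\pi_i\tilde\pi_j')\hat\Sigma^{-1}$, with entries truncated to $[-1,1]$. Let $\hat L$ be the projection of $(\hat\Sigma\hat P)^{-1}$ onto a fixed ball containing all possible values of $(\Sigma P)^{-1}$.
\State While some node has no estimate, choose such a node $j$ whose reserved outgoing arcs reach a set $J_j$ of at least $\tilde d_j/4$ estimated nodes. Make this choice from the mask alone. Let $\hat\pi_j$ be the projection onto $\mathcal S$ of $\hat L\,|J_j|^{-1}\sum_{i\in J_j}2(1-\xi_{ij})A_{ij}\hat\pi_i$.
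\end{algorithmic}
\end{algorithm}

The proof of Theorem \ref{thm:main} shows that the choice in the last step is always possible. For fixed $K,a,c_0$, all steps take time polynomial in $n$.

\section{Asymptotic Consistency}
Put $r_i=\min(1,\sigma/\sqrt{d_i})$, with $r_i=1$ for an isolated node, and let
\[
r(\cA)=\frac1n\sum_{i=1}^nr_i .
\]

\begin{thm}\label{thm:main}
(Error on every mask). Under Assumptions \ref{a:nu}--\ref{a:sep}, for every $n$ and every mask, Algorithm \ref{alg:main} satisfies
\[
\E\,\Ham(\hat\Pi,\Pi)+\E\,\frac1{n^2}\sum_{i,j=1}^n|\hat\pi_i'\hat P\hat\pi_j-\Omega_{ij}|\le C\,r(\cA)^{1/(1+a)} .
\]
\end{thm}

The second term includes all missing pairs, even those in different components of the mask.

For the converse, let $\nu_*$ give mass $1/(2K)$ to each vertex and spread the remaining half uniformly over $\{se_1+(1-s)e_2:0.6\le s\le0.7\}$. This law satisfies Assumption \ref{a:nu} for every $a$.

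\begin{prop}\label{prop:lower}
(Lower bound). Let $\nu=\nu_*$, let $P$ satisfy Assumption \ref{a:w}, and let the weights be normal with variance $\sigma^2$. On every mask, every estimator $\hat\pi_i$ satisfies $\E\min_\cP\|\hat\pi_i-\cP\pi_i\|_1\ge c\,r_i$, even if it knows $P$ and $\nu$.
\end{prop}

Let $\mathcal R(\cA)$ be the minimax expected Hamming error over all models satisfying Assumptions \ref{a:nu}--\ref{a:sep}. This class is nonempty, as $P=\mathrm{diag}(1,\ldots,K)/K$ is allowed. Theorem \ref{thm:main} and Proposition \ref{prop:lower} give the following.

\begin{cor}
If $a=0$, then $c\,r(\cA)\le\mathcal R(\cA)\le C\,r(\cA)$ for every mask. For any $a\ge0$ and any sequence of masks, $\mathcal R(\cA)\to0$ if and only if, for every fixed $M$, only $o(n)$ nodes have $d_i\le M\sigma^2$.
\end{cor}

We now drop Assumption \ref{a:sep}, so that symmetric models such as the planted partition are included. Allow each neighborhood its own labels, and define
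\[
\mathrm{Loc}=\frac{1}{\sum_id_i}\sum_o\min_\cP\sum_{l\sim o}\|\hat\pi_{l|o}-\cP\pi_l\|_1,\qquad r_{\vol}(\cA)=\frac{\sum_id_ir_i}{\sum_id_i}.
\]

\begin{thm}\label{thm:sym}
(No separation condition). Let Assumptions \ref{a:nu} and \ref{a:w} hold.
\begin{itemize}
\item[(i)] On every mask with an edge, a polynomial-time estimator has $\E\,\mathrm{Loc}\le C\,r_{\vol}(\cA)^{1/(1+a)}$. For $a=0$, the minimax value of $\E\,\mathrm{Loc}$ has order $r_{\vol}(\cA)$.
\item[(ii)] Suppose that the mask has no isolated node and that the second largest singular value of $(\cA_{ij}/\sqrt{d_id_j})$ is at most $1-g$, where $g>0$. Let $\bar d$ be the average degree. A polynomial-time estimator has
\[
\E\min_\cP\frac{\sum_id_i\|\hat\pi_i-\cP\pi_i\|_1}{\sum_id_i}\le C\Big(\frac{\sigma}{\sqrt{\bar d}}\Big)^{1/(1+a)}+\frac{C\sigma}{g\sqrt{\bar d}} .
\]
\end{itemize}
\end{thm}

\subsection{Examples}
In these examples Assumptions \ref{a:nu}--\ref{a:sep} hold with $a=0$.

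\begin{Ex}
Every $d$-regular mask has minimax error of order $\min(1,\sigma/\sqrt d)$. An expander, a ring lattice and a union of disjoint cliques are equally informative. The complete mask gives $\min(1,\sigma/\sqrt n)$.
\end{Ex}

\begin{Ex}
For an independent Erd\H{o}s--R\'enyi mask $G(n,p)$, we have $\E(1+d_i)^{-1}\le1/(np)$, so the error is $O(\sigma/\sqrt{np})$. The condition $p\ge\log(n)/n$, imposed in \cite{QW} to make the mask connected, is not needed.
\end{Ex}

\begin{Ex}
The rate depends only on degrees, but it cannot always be reached by local computation. Take signed weights $A_{ij}\in\{-1,1\}$, $P=\mathrm{diag}(1,1/2)$ and $\E\pi=(1/3,2/3)'$. The likelihood of the weights on a subtree containing a node $o$ is
\[
\prod_e\tfrac12\big[(1+A_e/3)+A_e(\Omega_e-1/3)\big].
\]
Every nonempty set of tree edges has a leaf other than $o$. Averaging over the membership of that leaf cancels its factor $\Omega_e-1/3$. Hence the weights on the tree are independent of $\pi_o$. On a $d$-regular mask of large girth, no ball of fixed radius carries any information about its center, and yet Theorem \ref{thm:main} gives error $O(d^{-1/2})$.
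\end{Ex}

\section{Conclusion}
For i.i.d.\ memberships with a positive fraction of pure nodes and a connectivity matrix separated from its permutations, the degree sequence determines the minimax Hamming error of the MMDF model on every mask. A semidefinite program, one moment correction and a final regression attain it.

Several questions remain. For $a>0$ our bounds identify the masks that allow consistency, but the two exponents do not match. For $P$ with a symmetry, we have not determined the global Hamming risk on every mask. We do not treat growing $K$, the gain from noise levels $\sigma\ll1$, or masks that depend on the memberships. The constants have not been optimized, and we make no claim about practical running time.

\appendix
\section{Vertex hunting algorithm}\label{app:vh}
The routine $\mathrm{VH}(\theta)$ receives points $t_l\in\R^K$ with probability weights $\omega_l$. Put $\alpha=c_0\theta^a/2$. Let $\varrho(v)$ be the least radius of a closed ball around $v$ that contains weight at least $\alpha/2$. Among the $K\times K$ matrices whose columns lie in a fixed $\theta\alpha$-net of the ball of radius $b$, the routine returns a minimizer of
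\[
J(V)=\frac1\alpha\sum_l\omega_l\,\dist(t_l,\conv(V))+\max_k\varrho(Ve_k).
\]
In our applications $\theta\alpha\ge cn^{-1/2}$, so there are polynomially many candidates.

\begin{lem}\label{lem:vh}
Let $M$ have columns of norm at most $b$, with $\sigma_{\min}(M)\ge c$. Suppose that $\sum_l\omega_l|t_l-M\pi_l|\le e$ and that each cap $\{l:\pi_l(k)\ge1-\theta\}$ has weight at least $\alpha$. Put $\beta=\theta+e/\alpha$. Then $|V-M\cP|\le C\beta$ for some $\cP$. Moreover, $\hat\pi_l=\arg\min_{\pi\in\mathcal S}|V\pi-t_l|$ satisfies
\[
|\cP\hat\pi_l-\pi_l|\le C\big(\beta+|t_l-M\pi_l|\big).
\]
\end{lem}
\begin{proof}
Let $V_0$ be a candidate closest to $M$. The first term of $J(V_0)$ is at most $\beta$. By Markov's inequality, each cap contains weight $\alpha/2$ of points with $|t_l-M\pi_l|\le2e/\alpha$. So the second term is at most $C\beta$, and $J(V)\le C\beta$.

Averaging over the $k$-th cap gives $\dist(Me_k,\conv(V))\le C\beta$. The ball defining $\varrho(Ve_k)$ contains a point with error at most $2e/\alpha$, so $\dist(Ve_k,\conv(M))\le C\beta$. By the first bound, some column of $M^{-1}V$ has $k$-th coordinate at least $1-C\beta$. By the second, this column is within $C\beta$ of $\mathcal S$, and hence within $C\beta$ of $e_k$. For small $\beta$, different $k$ give different columns, which proves the first claim. For other $\beta$ the claim is trivial. Finally, comparing $\hat\pi_l$ with $\cP'\pi_l$ gives $|M(\cP\hat\pi_l-\pi_l)|\le C\beta+2|t_l-M\pi_l|$.
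\end{proof}

\section{Proofs}
We write $\av{\cdot}$ for the average over the stationary reversible walk with kernel $W$, with the data held fixed. A single node has law $\mu$, and a pair of consecutive nodes has law $w$.

\subsection{Proof of Proposition \ref{prop:sym}}
Join two copies of $K_{n/4,n/4}$ by one edge. Obtain $\Pi^*$ from $\Pi$ by applying $\cQ$ on one side of the second copy and $\cP$ on its other side. Then $\Pi^*$ has the same law as $\Pi$. The mean weights agree except on the joining edge, where they differ by at most $2$. Since $\sigma\ge1$, the two conditional laws of the data are at total variation distance at most $0.7$.

With probability tending to one, each of the four sides has at least $n/(8K)$ nodes of every community. In that case $\Ham(\Pi^*,\Pi)\ge c$: the identity permutation fails on the second copy, and any other permutation fails on the first. By the triangle inequality, the conditional risks at $\Pi$ and $\Pi^*$ sum to at least $0.3c$. Now average over $\Pi$. \qed

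\subsection{Proof of Lemma \ref{lem:moment}}
If the lemma fails, then for each $q$ there are an admissible law $\nu_q$ and a unit matrix $\Theta_q$ with $|D_{\Phi(I)}(\Theta_q)|\le1/q$. Along a subsequence, $\nu_q\to\nu$ weakly and $\Theta_q\to\Theta$ with $|\Theta|=1$. The caps are closed, so $\nu$ satisfies Assumption \ref{a:nu}. In particular, the convex hull of its support is $\mathcal S$.

In the limit, $\E_\nu[\nabla f(\pi)'\Theta\pi]=0$ for every polynomial $f$. Applying this to $f(e^{t\Theta}\,\cdot)$ shows that $\E_\nu f(e^{t\Theta}\pi)$ is constant in $t$. Moments determine a compactly supported law, so $e^{t\Theta}$ preserves $\nu$. It therefore permutes the vertices of $\mathcal S$, and by continuity it fixes them. This forces $\Theta=0$, a contradiction. \qed

\subsection{Uniform bounds on the fluctuations}
Consider the functions $\psi$ on $\mathcal S$ that are monomials of degree at most $q$, or indicators of a cap $\{\pi(k)\ge1-\theta\}$ or $\{\pi(k)\ge1-\theta_0\}$. There are boundedly many. Each gives a centered function $\varphi_i=\psi(\pi_i)-\E\psi(\pi)$ of the nodes, with $|\varphi_i|\le1$.

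\begin{lem}\label{lem:fluct}
Allow the conditional variances to be as large as $3\sigma^2$. There is a random variable $\delta\ge1/n$ with $\E\delta\le C\sigma\varepsilon$ such that, simultaneously for all these $\varphi$ and all vector-valued $f,h$ with $|f_i|,|h_i|\le1$,
\begin{align}
\av{|(W\circ(A-\Omega))f|}&\le\delta,\label{eq:noise}\\
\av{|W(\varphi\,Wf)|}\le\delta,\qquad |\av{\varphi\,(Wf)'(Wh)}|&\le\delta,\label{eq:two}\\
\av{|W\varphi|}&\le\delta.\label{eq:one}
\end{align}
\end{lem}
\begin{proof}
The supremum of the left side of \eqref{eq:noise} is $\|w\circ(A-\Omega)\|_G$. By reversibility, both suprema in \eqref{eq:two} equal $\|W'\mathrm{diag}(\mu_i\varphi_i)W\|_G$. Taking $f$ constant gives \eqref{eq:one}. Let $\delta$ be $1/n$ plus the sum of these norms.

We use three standard facts \cite{Vershynin}. Grothendieck's inequality says that $\|M\|_G\le2\max s'Mt$ over $s,t\in[-1,1]^n$. Symmetrization says that, in the expected supremum of a sum of independent centered terms, the terms may be multiplied by independent standard normals at the cost of a constant factor. The Sudakov--Fernique inequality says that a centered Gaussian process with larger increment variances has a larger expected supremum. We apply it through the bound
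\[
(xy-\tilde x\tilde y)^2\le2(x-\tilde x)^2+2(y-\tilde y)^2\qquad(x,y,\tilde x,\tilde y\in[-1,1]).
\]
Below, $\zeta$ and $\tilde\zeta$ denote independent standard normal variables.

Condition on $\Pi$ and let $U$ be the upper triangle of $w\circ(A-\Omega)$. After symmetrization, and given $U$, compare $\sum\zeta_{ij}U_{ij}s_it_j$ with
\[
\sqrt2\sum_i\zeta_i|U_{i\cdot}|s_i+\sqrt2\sum_j\tilde\zeta_j|U_{\cdot j}|t_j .
\]
This gives $\E\|U\|_G\le C\,\E(\sum_i|U_{i\cdot}|+\sum_j|U_{\cdot j}|)\le C\sigma\varepsilon$, a bound of classical type \cite{Bennett}. The lower triangle has the same norm.

For the other norms, compare $\sum_i\zeta_i\mu_i\varphi_i(Ws)_i(Wt)_i$ with
\[
\sqrt2\sum_i\zeta_i\mu_i(Ws)_i+\sqrt2\sum_i\tilde\zeta_i\mu_i(Wt)_i .
\]
The maximum of $\sum_i\zeta_i\mu_i(Ws)_i$ is $\sum_j|\sum_i\zeta_iw_{ij}|$, whose mean is at most $\varepsilon$.
\end{proof}

The analysis of Algorithms \ref{alg:local} and \ref{alg:label} is deterministic given these inequalities. In particular, $f$ and $h$ may depend on all the data.

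\subsection{The semidefinite program}
Let $x_i=\Sigma^{-1/2}\pi_i$. Take the polar decomposition $\Sigma^{1/2}P\Sigma^{1/2}=\Lambda O$, where $O$ is orthogonal and $cI\preceq\Lambda\preceq KI$, and put $y_i=Ox_i$. Then $\Omega_{ij}=x_i'\Lambda y_j$ and $|x_i|,|y_i|\le b$. The entries of $x_ix_i'-I$ and $y_iy_i'-I$ are bounded linear combinations of the functions $\varphi_i$. For the solution of \eqref{eq:sdp}, define the bounded matrices
\[
R_i=\sum_jW_{ij}v_jy_j',\qquad T_j=\sum_iW_{ji}u_ix_i' .
\]

\begin{lem}\label{lem:sdp}
For consecutive nodes $i,j$ of the walk, $\av{|R_i-T_j|^2}+\av{|T_j'T_j-\Lambda|^2}\le C\delta$.
\end{lem}
\begin{proof}
Put $\Delta=\|(w_{ij}(u_i'v_j-\Omega_{ij}))\|_G$. The vectors $\Lambda^{1/2}x_i$ and $\Lambda^{1/2}y_i$ are feasible in \eqref{eq:sdp} after an isometric embedding of their span. By \eqref{eq:noise} and \eqref{eq:one}, their objective value is $2\tr\Lambda+O(\delta)$. Hence
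\begin{equation}\label{eq:opt}
\av{|u|^2+|v|^2}+3b^2\Delta\le2\tr\Lambda+C\delta .
\end{equation}
Test the fitted matrix against $x_i'y_j$. By the definition of $\Delta$ and by \eqref{eq:one},
\begin{equation}\label{eq:test}
\av{u_i'R_ix_i}=\av{(u_i'v_j)(x_i'y_j)}\ge\av{x_i'\Lambda y_jy_j'x_i}-b^2\Delta\ge\tr\Lambda-b^2\Delta-C\delta .
\end{equation}
Each column of $R$ has the form $Wf$ with $f$ bounded, so \eqref{eq:two} gives $\av{|R_ix_i|^2}=\av{|R|^2}+O(\delta)$. By \eqref{eq:one}, $\av{|R_iy_j|^2}=\av{|R|^2}+O(\delta)$. By definition, $\av{v_j'R_iy_j}=\av{|R|^2}$. When we expand the following squares, the terms $\av{|R|^2}$ therefore cancel:
\[
\av{|u_i-R_ix_i|^2}+\av{|v_j-R_iy_j|^2}=\av{|u|^2+|v|^2}-2\av{u_i'R_ix_i}+O(\delta)\le-b^2\Delta+C\delta .
\]
The inequality uses \eqref{eq:opt} and \eqref{eq:test}. Thus $\Delta\le C\delta$ and $\av{|u_i-R_ix_i|^2}\le C\delta$. Exchanging the roles of $(u,x)$ and $(v,y)$ gives $\av{|u_i-T_jx_i|^2}\le C\delta$. It follows that $\av{|(R_i-T_j)x_i|^2}\le C\delta$. On the other hand,
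\begin{align*}
\av{|(R_i-T_j)x_i|^2}&=\av{|R_ix_i|^2}-2\av{x_i'R_i'(WT)_ix_i}+\av{|T_jx_i|^2}\\
&=\av{|R_i-T_j|^2}+O(\delta),
\end{align*}
by \eqref{eq:two} for the first two terms and \eqref{eq:one} for the third. This bounds $\av{|R_i-T_j|^2}$.

Next, the vector
\[
\sum_jW_{ij}(u_i'v_j-\Omega_{ij})y_j=R_i'u_i-(W(yy'))_i\Lambda x_i
\]
has mean norm at most $b\Delta$. So $\av{|R_i'u_i-\Lambda x_i|}\le C\delta$ by \eqref{eq:one}. This quantity is bounded, so the same holds for its mean square. Replace $R_i$ by $T_j$ and $u_i$ by $T_jx_i$, using the mean square bounds above. We obtain $\av{|(T_j'T_j-\Lambda)x_i|^2}\le C\delta$. By \eqref{eq:one}, the left side equals $\av{|T_j'T_j-\Lambda|^2}+O(\delta)$.
\end{proof}

\subsection{The moment correction}
Define
\[
F_j=T_j\Sigma^{1/2}P=\sum_iW_{ji}u_i\pi_i'P,\qquad B=WF,\qquad \bar B=WB,
\]
and put $X_o=Q_o'\bar B_o$ and $M_o=X_o\Sigma P$. The entries of $P$ are at most one in absolute value, and the columns of $\Sigma P$ have $\ell_1$ norm at most one. Hence all columns of $F_j,B_l,\bar B_o,X_o$ and $M_o$ have norm at most $b$. From now on, $o,l,j$ are consecutive nodes of the walk.

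\begin{lem}\label{lem:correct}
We have $\av{|t_{l|o}-M_o\pi_l|}\le C\delta$. Outside a set of nodes $o$ of $\mu$-mass $C\delta$, both $\sigma_{\min}(X_o)$ and $\sigma_{\min}(M_o)$ are at least $c$.
\end{lem}
\begin{proof}
\emph{Step 1: mean square bounds.} The matrix $B_l$ is the conditional mean of $F_j$ given $l$. It is therefore at least as close to $F_j$ in mean square as $R_l\Sigma^{1/2}P$ is. Similarly, $\bar B_o$ is the conditional mean of $B_l$ given $o$. Lemma \ref{lem:sdp} and reversibility give
\begin{equation}\label{eq:l2}
\av{|B_l-\bar B_o|^2}+\av{|\bar B_o-F_o|^2}=\av{|B_l-F_o|^2}=\av{|F_j-B_l|^2}\le C\delta .
\end{equation}
With $G_0=P\Sigma^{1/2}\Lambda\Sigma^{1/2}P\succeq cI$, they also give $\av{|\bar B_o'\bar B_o-G_0|^2}\le C\delta$.

\emph{Step 2: the two regressions.} The vector $F_j\pi_j=\sum_iW_{ji}\Omega_{ji}u_i$ lies in the ball of radius $b$. So \eqref{eq:noise} gives
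\begin{equation}\label{eq:z}
\av{|z_j-F_j\pi_j|}\le C\delta .
\end{equation}
By \eqref{eq:noise} and \eqref{eq:z}, $s_l$ differs from $\sum_jW_{lj}F_j\pi_j\pi_j'P\pi_l$ by $O(\delta)$ in mean norm. Since $F$ has the form $Wf$ with $f$ bounded, \eqref{eq:two} lets us replace $\pi_j\pi_j'$ by $\Sigma$. Thus $\av{|s_l-B_l\Sigma P\pi_l|}\le C\delta$.

\emph{Step 3: the moments.} We claim that
\begin{equation}\label{eq:mom}
\av{|m_l-\Phi(B_l)|}+\av{|\bar m_o-\Phi(\bar B_o)|}\le C\delta .
\end{equation}
By \eqref{eq:z}, we may replace $z_j^{\otimes p}$ in $m_l$ by $F_j^{\otimes p}\pi_j^{\otimes p}$. Expand around $B_l$:
\[
F_j^{\otimes p}=B_l^{\otimes p}+\mathcal L_l(F_j-B_l)+O(|F_j-B_l|^2).
\]
Here $\mathcal L_l$ is a linear map that depends only on $B_l$. Its norm and the remainder constant are bounded independently of the dimension. By \eqref{eq:l2}, the remainder contributes $O(\delta)$.

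In the other two terms, replace $\pi_j^{\otimes p}$ by $\E\pi^{\otimes p}$. The error at $l$ is at most $C\sum_\varphi(|W\varphi|_l+|W(\varphi F)|_l)$, which has mean $O(\delta)$ by \eqref{eq:two} and \eqref{eq:one}. After this replacement, the linear term averages to zero over $j$, and the constant term is the $p$-th component of $\Phi(B_l)$. This proves the first half of \eqref{eq:mom}. For the second half, expand $\Phi(B_l)$ around $\bar B_o$. The linear term again averages to zero, and \eqref{eq:l2} bounds the remainder.

\emph{Step 4: the correction.} Let
\begin{align*}
e_{ol}={}&|s_l-B_l\Sigma P\pi_l|+|m_l-\Phi(B_l)|+|\bar m_o-\Phi(\bar B_o)|\\
&+|B_l-\bar B_o|^2+|\bar B_o'\bar B_o-G_0|^2 .
\end{align*}
We have shown that $\av{e_{ol}}\le C\delta$. Suppose that $e=e_{ol}$ is below a sufficiently small constant $c_1$. Then $\bar m_o^{(2)}$ is within $e$ of $\bar B_o\Sigma\bar B_o'$, a matrix of rank $K$ whose nonzero eigenvalues are at least $c$. The Davis--Kahan theorem gives
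\begin{equation}\label{eq:dk}
|Q_oX_o-\bar B_o|\le Ce .
\end{equation}
So $X_o$, $M_o$ and $Y=Q_o'B_l$ have smallest singular values at least $c$. By Markov's inequality, this proves the second claim of the lemma.

Put $\Theta_*=X_oY^{-1}-I$, so that $|\Theta_*|^2\le Ce$. Then
\[
\Phi(X_o)=(I+\Theta_*)\cdot\Phi(Y)=\Phi(Y)+D_{\Phi(Y)}(\Theta_*)+O(e).
\]
Moreover, $Q_o'\cdot m_l=\Phi(Y)+O(e)$ and $Q_o'\cdot\bar m_o=\Phi(X_o)+O(e)$. Hence $\Theta_*$ has residual $O(e)$ in the least squares problem of Algorithm \ref{alg:local}. We also have
\[
D_{\Phi(Y)}(\Theta)=Y\cdot D_{\Phi(I)}(Y^{-1}\Theta Y).
\]
By Lemma \ref{lem:moment}, it follows that $|D_{Q_o'\cdot m_l}(\Theta)|\ge c|\Theta|$ when $c_1$ is small. Therefore $\hat\Theta_{ol}=\Theta_*+O(e)$, and
\[
(I+\hat\Theta_{ol})Q_o's_l=X_oY^{-1}Y\Sigma P\pi_l+O(e)=M_o\pi_l+O(e).
\]
Clipping does not increase this error, so $|t_{l|o}-M_o\pi_l|\le Ce_{ol}$. The same bound holds when $e_{ol}\ge c_1$, because its left side is at most $2b$. Averaging completes the proof.
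\end{proof}

\subsection{Local memberships and common labels}
Put $\alpha=c_0\theta^a/2$ and $\Xi=\min(1,\theta+\delta/\alpha)$. Lemma \ref{lem:fluct} and \eqref{eq:eps} give
\begin{equation}\label{eq:xi}
\E\,\Xi\le C\theta .
\end{equation}

\begin{lem}\label{lem:labels}
There are permutations $\cP_o$ such that the output of Algorithm \ref{alg:local} satisfies
\[
\av{|V_o-M_o\cP_o|}+\av{|\cP_o\hat\pi_{l|o}-\pi_l|}\le C\,\Xi .
\]
Under Assumption \ref{a:sep}, and for small enough $\theta_0$, there is a single $\cP_*$ with $\av{|\cP_*\tilde\pi_l-\pi_l|}\le C\,\Xi$.
\end{lem}
\begin{proof}
Each cap has $\nu$-mass at least $2\alpha$. By \eqref{eq:one}, the nodes $o$ at which some cap has $W_{o\cdot}$-weight below $\alpha$ have $\mu$-mass at most $C\delta/\alpha$. Discard these nodes and the exceptional nodes of Lemma \ref{lem:correct}; their errors are bounded. At every other $o$, apply Lemma \ref{lem:vh} with $M=M_o$. Averaging and using Lemma \ref{lem:correct} gives the first claim.

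For the second claim, fix a small constant $\kappa>0$. The mean error of the points used for $\tilde V_o$ satisfies
\[
\sum_j(W^2)_{oj}|Q_o'z_j-X_o\pi_j|\le\sum_j(W^2)_{oj}|z_j-F_j\pi_j|+\Big(\sum_j(W^2)_{oj}|F_j-\bar B_o|^2\Big)^{1/2}.
\]
By \eqref{eq:l2}, \eqref{eq:z} and Markov's inequality, this is below any prescribed constant outside a set of mass $O(\delta)$. Since $\av{|W^2\varphi|}\le\delta$, the cap condition for $\theta_0$ also holds outside such a set. Choose $\theta_0$ small in terms of $\kappa$ and apply Lemma \ref{lem:vh} with $M=X_o$. Together with the first claim and \eqref{eq:mom}, this shows that outside a set of mass $O(\Xi)$,
\[
|\tilde V_o-X_o\cQ_o|\le\kappa,\qquad |V_o-X_o\Sigma P\cP_o|\le\kappa,\qquad |Q_o'\bar m_o^{(2)}Q_o-X_o\Sigma X_o'|\le\kappa
\]
for some $\cQ_o$, and $\sigma_{\min}(X_o)\ge c$. Call these nodes good. Since $X_o'(X_o\Sigma X_o')^{-1}X_o\Sigma P=P$, a small enough $\kappa$ ensures that $|\hat P_o-\cQ_o'P\cP_o|\le c_0/10$ at every good node.

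If the good nodes have mass at most $1/2$, then $\Xi\ge c$ and there is nothing to prove. Otherwise, the set maximized in Algorithm \ref{alg:label} has mass above $1/2$, so it contains a good node. Hence $|\hat P_{o_*}-\cQ_*'P\cP_*|\le3c_0/10$ for some $\cQ_*,\cP_*$. At a good node $o$, the selected pair $(\cQ,\cP)$ then has residual at most $4c_0/10$. Thus
\[
|(\cQ_o\cQ)'P(\cP_o\cP)-\cQ_*'P\cP_*|\le 8c_0/10 .
\]
Assumption \ref{a:sep} forces $\cP_o\cP=\cP_*$, so $\cP_*\cP'\hat\pi_{l|o}=\cP_o\hat\pi_{l|o}$. The result follows from the first claim and convexity of the norm.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Write $r=r(\cA)$. Both losses are bounded, so in proving the error bound we may assume $r\le1/6$.

\emph{Step 1: removed nodes.} Let $S_0$ be the set of nodes with $d_i\le\sigma^2$, and let $S_1$ be the set of nodes removed later. Count the edges from a node of $S_1$ to a node removed before it, once from each end. This gives
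\[
\tfrac34\vol(S_1)\le\vol(S_0)+\tfrac14\vol(S_1).
\]
So $\sigma^2|S_1|\le\vol(S_1)\le2\sigma^2|S_0|$. Since $|S_0|\le nr$, at most $3nr$ nodes are removed, and they contribute $O(r)$ to the Hamming error. There remain $\tilde n\ge n/2$ nodes, each with $\tilde d_j\ge d_j/4$. In particular,
\begin{equation}\label{eq:budget}
\sum_j\sigma\tilde d_j^{-1/2}\le2nr .
\end{equation}

\emph{Step 2: the matrix $w$.} The total load is $\tilde n$, and at most $\eta\tilde n$ of it is reserved. So the normalizing constant of $w$ lies in $[\tilde n,2\tilde n]$, and every basic node has $\mu_j\ge1/(4\tilde n)$.

Fix a node $i$, and let $H_i=\sum_{j\to i}\tilde d_j^{-3/2}$, summed over all its incoming arcs. Suppose some incoming arc is unreserved, and let $\ell$ be the largest unreserved load. That arc and the reserved arcs have total load above $\eta$, and each has load at least $\ell$. Hence $H_i\ge\eta\sqrt\ell$. The squares of the unreserved incoming loads therefore sum to at most $\sqrt\ell H_i\le H_i^2/\eta$. The squares of the outgoing loads sum to $1/\tilde d_i$. Since $\sum_iH_i=\sum_j\tilde d_j^{-1/2}$, we get
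\[
\sigma\varepsilon\le\frac{1+\eta^{-1/2}}{\tilde n}\sum_j\sigma\tilde d_j^{-1/2}\le C\eta^{-1/2}r .
\]

\emph{Step 3: basic nodes.} Given $\Pi$, the weights $2\xi_{ij}A_{ij}$ are independent, with means $\Omega_{ij}$ and variances at most $3\sigma^2$. So Lemma \ref{lem:labels} applies. Relabel all estimates by $\cP_*$, and put $\mathrm{err}_j=|\hat\pi_j-\pi_j|$. Then
\[
\sum_{j\text{ basic}}\mathrm{err}_j\le Cn\,\Xi .
\]
By Lemma \ref{lem:labels}, \eqref{eq:noise} and \eqref{eq:one}, when $\Xi<1$ we have
\[
\hat\Sigma=\Sigma+O(\Xi),\qquad \sum_{i,j}2w_{ij}\xi_{ij}A_{ij}\tilde\pi_i\tilde\pi_j'=\Sigma P\Sigma+O(\Xi).
\]
Consequently $|\hat P-P|+|\hat L-(\Sigma P)^{-1}|\le C\,\Xi$. For small $\Xi$ this follows by inversion, and otherwise it follows from boundedness.

\emph{Step 4: the other nodes.} Let $S$ be the set of nodes that have no estimate yet. The reserved arcs entering nodes of $S$ have total load at most $\eta|S|$. So some $j\in S$ sends at most $\eta\tilde d_j$ reserved arcs into $S$. As $j$ is not basic, it sends at least $(1/2-\eta)\tilde d_j\ge\tilde d_j/4$ reserved arcs to estimated nodes. Thus the last step of Algorithm \ref{alg:main} never stalls.

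For a node $j$ treated in that step,
\begin{align*}
\mathrm{err}_j\le{}&C\,\Xi+\frac{C}{|J_j|}\sum_{i\in J_j}\mathrm{err}_i+C\Big|\frac1{|J_j|}\sum_{i\in J_j}2(1-\xi_{ij})\pi_i\pi_i'-\Sigma\Big|\\
&+C\Big|\frac1{|J_j|}\sum_{i\in J_j}2(1-\xi_{ij})(A_{ij}-\Omega_{ij})\hat\pi_i\Big| .
\end{align*}
The set $J_j$ is deterministic, so the third term has mean $O(\tilde d_j^{-1/2})$. For the fourth, condition on $\Pi$, all the bits, and all weights used so far. No weight $A_{ij}$ with $i\in J_j$ and $\xi_{ij}=0$ has been used, because each earlier regression involved only nodes estimated before $j$. The summands are thus conditionally independent and centered, and this term has mean $O(\sigma\tilde d_j^{-1/2})$.

Now sum over $j$. The coefficient of $\mathrm{err}_i$ on the right is at most $4C$ times the reserved load entering $i$, hence at most $4C\eta$. Add the basic nodes, and use \eqref{eq:xi} and \eqref{eq:budget}. With sums over the nodes kept in Step 1,
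\[
\sum_j\E\,\mathrm{err}_j\le Cn(\theta+r)+4C\eta\sum_j\E\,\mathrm{err}_j .
\]
The constant $C$ does not depend on $\eta$. Fix $\eta\le1/(8C)$ and absorb the last term. Step 2 gives $\theta\le Cr^{1/(1+a)}$, which proves the bound on the Hamming error.

Finally, $|\hat\pi_i'\hat P\hat\pi_j-\Omega_{ij}|\le\|\hat\pi_i-\pi_i\|_1+\|\hat\pi_j-\pi_j\|_1+|\hat P-P|$. Averaging over $i,j$ bounds the second loss. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
With probability $1/2$, we have $\pi_i=se_1+(1-s)e_2$ with $s$ uniform on $[0.6,0.7]$. Condition on this event and reveal all other memberships. Put $\hat s=\max_k\hat\pi_i(k)$. Then $\min_\cP\|\hat\pi_i-\cP\pi_i\|_1\ge|\hat s-s|$.

Let $h=r_i/20$. Changing $s$ to $s+h$ changes only $d_i$ means, each by at most $2h$. The Kullback--Leibler divergence is at most $2d_ih^2/\sigma^2\le1/200$. By Pinsker's inequality, the total variation distance is at most $1/20$. Hence
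\[
\E_s|\hat s-s|+\E_{s+h}|\hat s-s-h|\ge0.95h .
\]
Integrate over $s\in[0.6,0.65]$. \qed

\subsection{Proof of Theorem \ref{thm:sym}}
(i) Let $v=\sum_id_i$. Delete the nodes with $d_i\le\sigma^2$. This deletes at most $2vr_{\vol}$ ordered adjacent pairs, on which we output $e_1$. Let $\tilde v$ be the number of remaining ordered pairs. If $\tilde v>0$, run Algorithm \ref{alg:local} with $w$ uniform on them. Then $\sigma\varepsilon\le vr_{\vol}/\tilde v$. By Lemma \ref{lem:labels} and \eqref{eq:xi}, these pairs contribute at most
\[
C\,\frac{\tilde v}{v}\Big(\frac{vr_{\vol}}{\tilde v}\Big)^{1/(1+a)}\le C\,r_{\vol}^{1/(1+a)}
\]
to $\E\,\mathrm{Loc}$. For the lower bound, apply Proposition \ref{prop:lower} to each $\hat\pi_{l|o}$ and sum.

(ii) Run Algorithm \ref{alg:local} with $w$ uniform on the whole mask. Then $\varepsilon\le\bar d^{-1/2}$ by the Cauchy--Schwarz inequality. The spectral assumption and \eqref{eq:l2} give
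\[
g\,\av{|F-\av{F}|^2}\le\av{|F|^2}-\av{|WF|^2}=\av{|F_j-B_l|^2}\le C\delta .
\]
Since $\bar B=W^2F$, it follows that $\av{|\bar B_o-\av F|^2}\le C\delta/g$. Put $N=\av F\Sigma P$ and fix a small constant $\kappa$. By \eqref{eq:dk}, Lemma \ref{lem:labels} and Markov's inequality, outside a set of mass $O(\Xi+\delta/g)$ we have
\[
|Q_oV_o-N\cP_o|\le\kappa\qquad\text{and}\qquad\sigma_{\min}(Q_oV_o)\ge c .
\]
We may assume that this exceptional set has mass below $1/2$, as otherwise $\Xi+\delta/g\ge c$. Then $|N\cP-N|\ge c_2$ for all $\cP\ne I$, where $c_2>0$ does not depend on the small constant $\kappa$. Take $\kappa\le c_2/10$.

Now carry out steps 3--5 of Algorithm \ref{alg:label} with $Q_oV_o$ in place of $\hat P_o$, with $c_2$ in place of $c_0$, and with column permutations only. The last paragraph of the proof of Lemma \ref{lem:labels} applies unchanged. It gives $\av{|\cP_*\tilde\pi_l-\pi_l|}\le C(\Xi+\delta/g)$. Take expectations. \qed

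\end{document}
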